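\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}\newtheorem{definition}{Definition}[section]
\def\X{\mathcal{X}}\def\Z{\mathcal{Z}}\def\W{\mathcal{W}}\def\mP{\mathcal{P}}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\Pr{\mathbb{P}}
\def\Th{\Theta}\def\th{\theta}\def\eps{\varepsilon}\def\om{\omega}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\DP}{DP}

\title{On Continuous Processes with Prescribed Marginals\\ and Dependent Dirichlet Processes for General Polish Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a weakly continuous family of probability measures on a Polish space, indexed by another Polish space, is the family of marginals of a process with continuous sample paths. Our main theorem concerns index spaces of dimension at most $n\le\infty$. Continuous processes with prescribed marginals and given supports can always be extended from closed subsets of such spaces if and only if continuous selections of the supports can always be so extended. Hence Michael's selection theorems remain true when the marginal laws are prescribed. In particular, a continuous process exists whenever the supports are convex subsets of a separable Banach space. It exists for all families of full support if and only if the state space is connected and locally connected. For arbitrary Polish predictor and parameter spaces, we deduce that every continuous choice of precision and base measure is realized by a process with Dirichlet marginals and weakly continuous paths. This process can be chosen with the largest possible support, or with a prescribed continuous restriction to a closed set of predictors. For some base measures, no such process has a stick-breaking representation at all predictor values.
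\end{abstract}

\noindent\textbf{Keywords:} Related random probability distributions, Bayesian nonparametrics, Continuous selections, Prescribed marginals, Random continuous maps

\section{Introduction}

This paper is concerned with the existence of priors for collections $\{G_x:x\in\X\}$ of probability measures on a Polish space $\Th$, indexed by a predictor in a Polish space $\X$. The usual starting point is the Dirichlet process $\DP(\alpha G^0)$ \citep{Ferguson}, which can be written as $\sum_i\pi_i\delta_{\th_i}$ with stick-breaking weights and with atoms drawn independently from $G^0$ \citep{Sethuraman}. The dependent Dirichlet process (DDP) of MacEachern \citep{MacEachern} lets the weights and atoms be processes on $\X$, in such a way that $G_x\sim\DP(\alpha_xG^0_x)$ for each $x$. Continuity of $x\mapsto G_x$ allows the model to share information between predictor values. Surveys are given in \citep{Quintana,Wade}.

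Motivated by non-Euclidean data such as shapes, Iturriaga, Sing Long and Jara \citep{ISJ} defined the DDP on general Polish spaces and studied its continuity, support and association structure. To obtain continuous paths, they assume that a continuous $\Th$-valued process with marginals $G^0_x$ is available. They remark that they know no standard construction of one for general $\X$ and $\Th$. This raises a basic question. \emph{Given a weakly continuous family $\{P_x:x\in\X\}$, is there a process with continuous paths whose law at $x$ is $P_x$?} Kolmogorov's continuity criterion does not decide this, since it refers to joint laws, and these are what has to be constructed.

The closest earlier results are two theorems of Blumenthal and Corson. They obtained such a process when $\X$ is compact and totally disconnected \citep{BC70}. They also did so when $\X$ is a compact metric space and all $P_x$ have as support the same compact, connected and locally connected space \citep{BC72}. The question reappears in the representation of Markov chains by random maps \citep{Kifer}, where it has been treated for regular densities on finite-dimensional manifolds \citep{Quas,JKR,JMPR}. Absolutely continuous curves in Wasserstein spaces of order $p>1$ admit continuous realizations \citep{Lisini}, but this superposition principle fails for two-dimensional index sets \citep{Lavenant}. The representation of Blackwell and Dubins \citep{BD} needs no hypothesis on the supports, but it gives almost sure continuity only at each fixed index. None of these results covers the Dirichlet problem above. There the state space is a space of measures, in general neither locally compact nor finite-dimensional, and the supports change with $x$.

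The work is divided into two parts. The first concerns general marginals. Almost every path of a continuous process is a continuous selection of $x\mapsto\supp P_x$, so there can be topological obstructions. In Section~\ref{sec:main} we prove that, for the problem of extending processes from closed sets, these are the only obstructions. No compactness, density or modulus of continuity is assumed. For index spaces of bounded dimension, the result is an explicit necessary and sufficient condition on the supports. In Section~\ref{sec:exist} we give necessary and sufficient conditions for existence alone in three cases: one-dimensional index spaces, a common support, and connected supports that form a bundle.

The second part, Section~\ref{sec:ddp}, returns to the DDP. Continuous atoms may fail to exist, but a weakly continuous process with the required Dirichlet marginals exists whenever the precision and base measure are continuous. We close with some remarks. All proofs are in Appendix~\ref{app}, where the borrowed ideas are identified.

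\section{Preliminaries}

All spaces are Polish unless otherwise stated. We write $\dim$ for covering dimension, and $\dim\Z\le\infty$ is no restriction. The space $\mP(\Th)$ of Borel probability measures carries the weak topology. With the bounded Lipschitz metric it is a closed convex subset of a separable Banach space \citep{Dudley}. We put $\langle t\rangle=\min\{1,\max\{0,t\}\}$.

A \emph{family} on $\X$ is a continuous map $P:\X\to\mP(\Th)$. A \emph{realization} of $P$ is a process $\{\xi_x:x\in\X\}$ with continuous paths and $\xi_x\sim P_x$ for every $x$. By dominated convergence, the marginals of any continuous process form a family.

A \emph{carrier} is a map $\Phi$ from $\X$ to the nonempty closed subsets of $\Th$ such that $\{x:\Phi(x)\cap U\ne\emptyset\}$ is open for every open $U$. The \emph{support} $x\mapsto\supp P_x$ of a family is a carrier. A \emph{selection} of $\Phi$ is a continuous map $s$ with $s(x)\in\Phi(x)$ for all $x$. The graph
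\[
E=\{(x,\th):\th\in\Phi(x)\}
\]
is a $G_\delta$ set, hence Polish, because $\dist(\th,\Phi(x))$ is upper semicontinuous. If $P$ is a family with $P_x(\Phi(x))=1$, then $x\mapsto\delta_x\otimes P_x$ is continuous into $\mP(E)$. Thus $\int\varphi(x,\th)\,dP_x(\th)$ is continuous for every bounded continuous $\varphi$ on $E$.

For finite $n\geq0$, we say that $\Phi$ satisfies $(\mathrm T_n)$ if the following hold for each integer $0\le k<n$.
\begin{enumerate}
\item Every continuous map from the sphere $S^k$ to $\Phi(x)$ is null-homotopic in $\Phi(x)$.
\item For every $(x_0,\th_0)\in E$ and neighborhood $U$ of $\th_0$, there are neighborhoods $O$ of $x_0$ and $V$ of $\th_0$ such that, for $x\in O$, every continuous map $S^k\to\Phi(x)\cap V$ is null-homotopic in $\Phi(x)\cap U$.
\end{enumerate}
Condition $(\mathrm T_0)$ is empty. Condition $(\mathrm T_1)$ says that the sets $\Phi(x)$ are path connected, and that nearby points in them can be joined by small paths, locally uniformly on $E$.

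We use two theorems of Michael.
\begin{itemize}
\item[(M1)] If a carrier has convex values in a separable Banach space, then every selection on a closed set extends to the whole space. Moreover, there are countably many selections whose values are dense in each $\Phi(x)$ \citep{M56a}.
\item[(M2)] If $\Phi$ satisfies $(\mathrm T_n)$, $\dim\Z\le n$ and $g:\Z\to\X$ is continuous, then every selection of $\Phi\circ g$ on a closed set extends to $\Z$. This is \citep[Theorem 1.2]{M56b}, applied to the subsets $\{x\}\times\Phi(x)$ of $E$.
\end{itemize}

\section{Processes with prescribed marginals on Polish spaces}\label{sec:main}

The relevant property of the supports is standard in topology \citep{Shchepin}. It makes no reference to measures.

\begin{definition}
Let $n\in\{0,1,\dots,\infty\}$. A carrier $\Phi$ on $\X$ is \emph{$n$-soft} if, for every $\Z$ with $\dim\Z\le n$, every continuous $g:\Z\to\X$ and every closed $A\subset\Z$, each selection of $\Phi\circ g$ on $A$ extends to a selection on $\Z$. It is \emph{locally soft} if, for $\Z$ of any dimension, each such selection extends to a neighborhood of $A$.
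\end{definition}

The set $A$ may be empty, here and below. The following theorem is our main result. We defer its proof to Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a carrier on $\X$ and let $n\in\{0,1,\dots,\infty\}$. The following assertions are equivalent.
\begin{enumerate}
\item $\Phi$ is $n$-soft.
\item Let $\dim\Z\le n$, let $g:\Z\to\X$ be continuous, and let $P$ be any family on $\Z$ with support $\Phi\circ g$. Then, for every closed $A\subset\Z$ and every realization $\xi^A$ of $P|_A$, there is a realization of $P$ whose restriction to $A$ has the law of $\xi^A$.
\end{enumerate}
For finite $n$, both are equivalent to $(\mathrm T_n)$. When they hold, each family $P$ in Assertion~2 also has a realization $\xi$ such that
\begin{equation}\label{eq:support}
\Pr\Big(\sup_{z\in K}d_\Th(\xi_z,s(z))<\eps\Big)>0
\end{equation}
for every selection $s$ of $\Phi\circ g$, every compact $K\subset\Z$ and every $\eps>0$.
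\end{theorem}

Property~\eqref{eq:support} is the largest support possible, since almost every path of a realization is a selection (Lemma~\ref{lem:code}). Combining the theorem with (M1) and (M2) gives the following statement.

\begin{corollary}\label{cor:michael}
Let $P$ be a family on $\X$. Suppose that one of the following conditions holds.
\begin{enumerate}
\item Every $\supp P_x$ is a convex subset of a fixed separable Banach space.
\item For some finite $n$, $\dim\X\le n$ and the support of $P$ satisfies $(\mathrm T_n)$.
\end{enumerate}
Then $P$ has a realization satisfying~\eqref{eq:support}, and every realization on a closed subset of $\X$ extends in law to $\X$.
\end{corollary}

The first case includes every weakly continuous family of Gaussian laws on a separable Banach space. The case $n=0$ recovers the theorem of \citep{BC70} for Polish spaces. Finite sets are closed, so in both cases the joint law at finitely many indices can be any coupling of the marginals.

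The difficulty in the proof is that a path must keep moving between distant regions of $\Th$ as the marginals change, while spending exactly the right probability in each. We refine a random selection in stages. At each stage the passages occur with very small probability at any fixed index, and a reserve of mass pays for them. The limit has marginals at most $\frac32P_x$ rather than equal to $P_x$. Subtracting it and repeating then gives equality.

\section{Criteria for existence}\label{sec:exist}

Existence of a realization is in general a weaker property than extension. The proofs for this section are in Appendix~\ref{app:exist}.

\subsection{One-dimensional index spaces}

In dimension one the two properties coincide.

\begin{theorem}\label{thm:one}
A carrier $\Phi$ on $\X$ satisfies $(\mathrm T_1)$ if and only if, for every $\Z$ with $\dim\Z\le1$ and every continuous $g:\Z\to\X$, each family with support $\Phi\circ g$ has a realization.
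\end{theorem}

\subsection{A common support}

When the support does not depend on $x$, no higher connectivity is needed, whatever the dimension of $\X$.

\begin{theorem}\label{thm:common}
The following assertions about a Polish space $\Th$ are equivalent.
\begin{enumerate}
\item $\Th$ is connected and locally connected.
\item For every $\X$, each family on $\X$ with $\supp P_x=\Th$ for all $x$ has a realization.
\item Each such family on $[0,1]$ has a realization.
\end{enumerate}
\end{theorem}

This removes both compactness assumptions from \citep{BC72} and adds the converse. It applies to every separable complete geodesic space. Examples are Kendall's shape spaces, including the singular ones, and spaces of phylogenetic trees.

Two choices of $\X$ deserve mention when Assertion~1 holds. The laws of full support form a $G_\delta$ subset of $\mP(\Th)$. Taking this set as $\X$ gives one random map $\mu\mapsto\xi_\mu\sim\mu$ that is continuous at all such laws simultaneously. Taking $\X=\Th$ shows that every Feller transition kernel with full supports is generated by independent random continuous maps.

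\subsection{Supports that form a bundle}

\begin{theorem}\label{thm:bundle}
Let $P$ be a family whose support $\Phi$ is locally soft and has connected values. Then $P$ has a realization if and only if $\Phi$ has a selection.
\end{theorem}

Local softness holds, for example, when $\X$ is a smooth manifold and the graph of $\Phi$ is a smooth closed submanifold of $\X\times\R^k$ on which the projection to $\X$ is a submersion. Indeed, a tubular neighborhood then retracts onto the graph along the fibers.

Shape analysis provides a case in which the obstruction is present. Let $\X=S^2$ be the space of shapes of planar triangles and $\Th=S^3$ the sphere of preshapes. Let $P_x$ be uniform on the circle of preshapes with shape $x$. A selection would be a section of the Hopf fibration, so $P$ has no realization. By Theorem~\ref{thm:one}, its restriction to any closed one-dimensional set of shapes has one.

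\section{Properties of dependent Dirichlet processes}\label{sec:ddp}

Throughout this section, $x\mapsto\alpha_x\in(0,\infty)$ is continuous and $G^0$ is a family on $\X$. The proofs are in Appendix~\ref{app:ddp}.

\subsection{Continuous atoms}

A DDP is a \emph{continuous parameter DDP} if its sticks and atoms have continuous paths \citep[Definition 3.4]{ISJ}. Its atoms are then realizations of $G^0$. Conversely, independent copies of a realization can be combined with the sticks $V_{i,x}=1-U_i^{1/\alpha_x}$, where the $U_i$ are independent and uniform. So a continuous parameter DDP with these marginals exists exactly when $G^0$ has a realization, and Sections~\ref{sec:main} and~\ref{sec:exist} apply directly. In particular, it exists for all base measures of full support and all predictor spaces if and only if $\Th$ is connected and locally connected.

\subsection{Continuity, support and association structure}

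The obstructions disappear if we ask for continuity of the random measure and not of its atoms. The reason is that the support of a Dirichlet process is convex.

\begin{theorem}\label{thm:ddp}
For all Polish spaces $\X$ and $\Th$, there is a process $\{G_x:x\in\X\}$ with weakly continuous paths and $G_x\sim\DP(\alpha_xG_x^0)$ for every $x$. It can be chosen to have either one of the following properties.
\begin{enumerate}
\item Its support in the topology of uniform convergence on compact sets contains every family $P$ with $\supp P_x\subset\supp G^0_x$ for all $x$.
\item Its restriction to a given closed set $A\subset\X$ has the law of a given weakly continuous process on $A$ with these marginals.
\end{enumerate}
\end{theorem}

On continuous maps, the topology in the first property is the compact-weak topology of \citep{ISJ}. The second property shows that continuity imposes no restriction on the association between $G_{x_1},\dots,G_{x_k}$ at distinct predictor values. Taking $\X=(0,\infty)\times\mP(\Th)$ gives a single random continuous map that samples all Dirichlet processes on $\Th$ at once. The proof applies equally to any weakly continuous family of priors with convex supports.

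\subsection{The limits of stick-breaking}

Theorem~\ref{thm:ddp} cannot be obtained by a series construction, even with discontinuous or mutually dependent sticks and atoms.

\begin{theorem}\label{thm:noseries}
Let $\X=[0,1]$ and $\Th=\{0,1\}^{\N}$, and let $G^0_x$ be the law of independent Bernoulli variables with mean $(1+x)/3$. Let $G$ be any process with weakly continuous paths and $G_x\sim\DP(\alpha_xG^0_x)$. Then, almost surely, $G_x$ has no atoms for all $x$ in a dense $G_\delta$ subset of $[0,1]$.
\end{theorem}

Definition~3.1 of \citep{ISJ} requires $G_x$ to be discrete for all $x$ outside a single null event. For this base measure, therefore, no DDP in that sense has weakly continuous paths, although Theorem~\ref{thm:ddp} supplies a weakly continuous process with the same marginals.

\section{Concluding remarks}

We have shown that extending continuous processes with prescribed marginals is equivalent to extending continuous selections of their supports. This gives exact conditions for the continuous atoms used by the DDP in several settings. It also gives weakly continuous processes with arbitrary continuously specified Dirichlet marginals on all Polish spaces.

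These are existence results. They provide neither a modulus of continuity nor an algorithm for posterior computation. For $n\ge2$, existence alone is strictly weaker than $n$-softness, as the constant support $S^1$ shows. Lemma~\ref{lem:open} gives a sufficient condition that covers this case, but we do not have a characterization of existence for arbitrary varying supports in these dimensions.

\appendix
\section{Proof of the main results}\label{app}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:code}
Let $\xi$ be a process on $\X$ with continuous paths. There are a topological sum $\Omega_0$ of countably many compact subsets of the Cantor space, a Borel probability $Q$ of full support on $\Omega_0$, and a continuous map $\X\times\Omega_0\to\Th$ that has the law of $\xi$ under $Q$. Every path of this version is a selection of the support of the marginals.
\end{lemma}

\begin{proof}
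Fix countable bases $\{U_i\}$ of $\X$ and $\{V_j\}$ of $\Th$. Code a path by $c_{ij}=1$ if $\xi(U_i)\subset\overline{V_j}$, and $c_{ij}=0$ otherwise. The code is measurable, since the inclusion can be tested on a countable dense set. It belongs to the set $\mathcal C$ of binary arrays with two properties:
\begin{itemize}
\item for all $x$ and $k$, there are $i,j$ with $c_{ij}=1$, $x\in U_i$ and $\diam V_j<1/k$;
\item if $c_{ij}=c_{i'j'}=1$ and $U_i\cap U_{i'}\ne\emptyset$, then $\overline{V_j}\cap\overline{V_{j'}}\neq\emptyset$.
\end{itemize}
For $c\in\mathcal C$, completeness shows that the sets $\overline{V_j}$ with $c_{ij}=1$ and $x\in U_i$ have exactly one common point $\xi(x,c)$. This map recovers a path from its code. It is jointly continuous because it sends $U_i\times\{c_{ij}=1\}$ into $\overline{V_j}$.

The set $\mathcal C$ is coanalytic, hence universally measurable \citep{Kechris}. It therefore contains countably many disjoint compact sets that together carry the law of the code. Replace each by the support of the restricted law, and let $\Omega_0$ be their topological sum. Finally, if $V$ is an open neighborhood of $\xi(x,\om)$, then $\{\om':\xi(x,\om')\in V\}$ is open and nonempty, so it has positive probability.
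\end{proof}

The next lemma is known from the theory of Milyutin maps \citep{RSS}.

\begin{lemma}\label{lem:family}
Every carrier $\Phi$ is the support of a family. Every family $P$ on a closed subset of $\X$ with $P_x(\Phi(x))=1$ extends to a family on $\X$ with the same property.
\end{lemma}

\begin{proof}
The sets $\{\mu:\mu(\Phi(x))=1\}$ are closed and convex. They form a carrier, since finitely supported measures are dense in them and their atoms can be moved to nearby sets $\Phi(x')$. Now (M1) gives the extension. If $P^1,P^2,\dots$ are selections with dense values, then $\sum_i2^{-i}P^i$ has support $\Phi$.
\end{proof}

It is convenient to have a closed graph in a linear space. Let $\iota$ be a closed embedding of the Polish space $E$ into $H=\ell_2$, and replace $\Phi(x)$ by $\iota(\{x\}\times\Phi(x))$. This preserves families, selections, softness and the compact-open topology on selections. The new graph is closed in $\X\times H$. We call this the \emph{closed form} of $\Phi$.

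The following substitute for a retraction uses the invertible maps of dimension theory \citep{Dranishnikov}.

\begin{lemma}\label{lem:R}
Let $\Phi$ be $n$-soft and in closed form. There is an upper semicontinuous map $R$ from $\X\times H$ to the nonempty compact subsets of $H$ such that:
\begin{enumerate}
\item $R(x,v)\subset\Phi(x)$, and $R(x,\th)=\{\th\}$ for $\th\in\Phi(x)$;
\item if $\dim\W\le n$ and $(g,\tau):\W\to\X\times H$ is continuous, then there is a continuous $s:\W\to H$ with $s(w)\in R(g(w),\tau(w))$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find a Polish $\Z$ with $\dim\Z\le n$ and a closed map $q:\Z\to\X\times H$ with compact fibers, through which every $(g,\tau)$ as in Assertion~2 lifts continuously. For $n=\infty$ take the identity.

For finite $n$, embed $\X\times H$ in the Hilbert cube $I^{\N}$. Consider all continuous maps into $\X\times H$ from Polish subspaces of $I^\N$ of dimension at most $n$. Let $S$ be the topological sum of their domains, one copy for each map, and let $f:S\to I^\N$ be the combined map. The Stone--\v Cech compactification satisfies $\dim\beta S=\dim S\le n$. By Marde\v si\'c's factorization theorem, the extension of $f$ to $\beta S$ factors through a compact metrizable space $\Z'$ with $\dim\Z'\le n$ \citep[Chapter 3]{Engelking}. Let $\Z\subset\Z'$ be the preimage of $\X\times H$, which is a $G_\delta$ set, and let $q$ be the restricted map.

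Write $q=(q_1,q_2)$. On the closed set $q^{-1}(E)$, the map $q_2$ is a selection of $\Phi\circ q_1$. Extend it to a selection $r$ on $\Z$ and put $R(x,v)=r(q^{-1}(x,v))$. This is upper semicontinuous with compact values, because $q$ is closed with compact fibers. Assertion~1 is immediate. For Assertion~2, compose a lift of $(g,\tau)$ with $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\Phi$ is $n$-soft, so is $\Phi\circ g$. To prove that Assertion~1 implies Assertion~2 and~\eqref{eq:support}, we may thus assume that $\Z=\X$, that $\dim\X\le n$, and that $\Phi$ is in closed form. Let $P$ be a family with support $\Phi$.

For each $\eps>0$ there is a continuous $r_\eps:E\to(0,\eps]$ such that
\begin{equation}\label{eq:radius}
(x,\th)\in E,\quad\|v-\th\|\le2r_\eps(x,\th)\quad\Longrightarrow\quad R(x,v)\subset\{\th':\|\th'-\th\|\le\eps\}.
\end{equation}
Indeed, by upper semicontinuity a constant radius works near each point of $E$, and a partition of unity combines these constants. For $(x,\th)\in E$ define the probability measure
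\[
K_\eps(x,\th)(d\th')\propto\big(r_\eps(x,\th)-\|\th'-\th\|\big)_+\,P_x(d\th').
\]
The normalizing constant is continuous, and it is positive because $\th\in\supp P_x$. Hence $K_\eps$ is weakly continuous, and
\begin{equation}\label{eq:bump}
K_\eps(x,\th)\le D_\eps(x,\th)P_x
\end{equation}
for a continuous function $D_\eps:E\to(0,\infty)$.

Let $\Omega$ be the set of sequences $\om=(e_1,e_2,\dots)$ of positive irrational numbers, with the law $d\om$ of independent standard exponential variables. It is a zero-dimensional Polish space, so $\dim(\W\times\Omega)\le\dim\W$ for every $\W$. Making the randomness part of the index space will keep all our maps jointly continuous.

\subsubsection{One refinement step}

Successive refinement along finer partitions goes back to Skorokhod and is used in \citep{BC72,BD}. The choice of a cell by exponential clocks is a known coupling; see \citep{AS}.

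Let $\dim\W\le n$ and let $g:\W\to\X$ be continuous. We write $\Phi(w)$, $P_w$, $R(w,v)$ and so on for the objects evaluated at $g(w)$. Let $s$ be a selection on $\W$, and let $\nu$ be a family on $\W$ with $\nu_w(\Phi(w))=1$. We say that $\nu$ is \emph{$\eps$-attached to $s$ at $w$} if $\nu_w$ is carried by the closed ball of radius $r_\eps(w,s(w))$ about $s(w)$.

\begin{lemma}\label{lem:step}
Given $s$, $\nu$ and $\eps,\eps',\eta>0$, there are a selection $s'$ and a family $\nu'$ on $\W\times\Omega$, with $\nu'_{w,\om}(\Phi(w))=1$, such that:
\begin{enumerate}
\item $\nu'$ is $\eps'$-attached to $s'$ at every point;
\item if $\nu$ is $\eps$-attached to $s$ at $w$, then $\|s'(w,\om)-s(w)\|\le\eps$ for all $\om$;
\item $\int\nu'_{w,\om}\,d\om\le(1+\eta)\nu_w+\eta P_w$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Cells.} By softness, every point of the graph over $\W$ lies on a selection $\sigma$. Hence the open sets
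\[
N_\sigma=\big\{(w,\th):\th\in\Phi(w),\ \|\th-\sigma(w)\|<\min\{r_\eps(w,s(w)),\,r_{\eps'}(w,\sigma(w))\}\big\}
\]
cover the graph. Take a countable partition of unity $\{\varphi_a\}_{a\in\N}$ on the graph, and selections $\sigma_a$, such that $\varphi_a$ vanishes outside $N_{\sigma_a}$. Put
\[
m_a(w)=\int\varphi_a(w,\th)\,d\nu_w(\th),\qquad
\nu_w^a=\frac{\varphi_a(w,\cdot)\,\nu_w}{m_a(w)}\quad\text{when }m_a(w)>0.
\]
The $m_a$ are continuous and sum to one.

We make these weights locally finite. The tails $T_a=1-\sum_{b<a}m_b$ are continuous and decrease to zero. For small $\eta_0>0$, the functions $m_a\langle T_a/\eta_0-1\rangle$ therefore form a locally finite system, with sum at least $1-2\eta_0$. After normalization we obtain a locally finite partition of unity $\{p_a\}$ on $\W$ with
\begin{equation}\label{eq:p}
p_a\le(1+\eta)m_a .
\end{equation}

\emph{The price of a passage.} Let $\overline D(w)$ be the supremum of $D_{\eps'}(w,\th)$ over all $\th\in R(w,v)$ and all $v$ in the convex hull of $\{\sigma_a(w):p_a(w)>0\}$. Near a given $w_0$, only finitely many indices occur. The weights of the convex combinations then range over a compact simplex, and $R$ is upper semicontinuous with compact values. So $\overline D$ is bounded near $w_0$. By a partition of unity, there is a continuous $t:\W\to(0,\frac12)$ with
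\begin{equation}\label{eq:t}
2t(w)\overline D(w)\le\eta .
\end{equation}
Note that $\overline D$ was fixed before $t$.

\emph{The new selection.} Put $S_a=p_a(w)/e_a$ and $M=\max_aS_a>0$. Let $\varrho\in[0,1]$ be the second largest of the $S_a$, counted with multiplicity, divided by $M$. Define
\[
\lambda_a=\frac{(S_a/M-1+t)_+}{\sum_b(S_b/M-1+t)_+},\qquad
\tau=\sum_a\lambda_a\sigma_a(w),\qquad
h=\Big\langle\frac{1-t-\varrho}{t}\Big\rangle .
\]
These are continuous on $\W\times\Omega$, by local finiteness. Lemma~\ref{lem:R} gives a selection $s'$ with $s'(w,\om)\in R(w,\tau(w,\om))$.

Where $h>0$, the index $a^*$ maximizing $S_a$ is unique and locally constant, and $\lambda_{a^*}=1$. There $\tau=\sigma_{a^*}(w)\in\Phi(w)$, and so $s'=\sigma_{a^*}(w)$. Define
\[
\nu'_{w,\om}=h\,\nu_w^{a^*}+(1-h)\,K_{\eps'}(w,s'(w,\om)),
\]
where the first term is zero if $h=0$. This is weakly continuous. Assertion~1 follows from the definitions of $N_\sigma$ and $K_{\eps'}$.

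Suppose that $\nu$ is $\eps$-attached to $s$ at $w$. If $p_a(w)>0$, then some point is within $r_\eps(w,s(w))$ of both $s(w)$ and $\sigma_a(w)$. By convexity of balls, $\|\tau-s(w)\|\le2r_\eps(w,s(w))$. Assertion~2 now follows from~\eqref{eq:radius}.

\emph{The marginal.} Fix $w$. For $p_a>0$, the variables $e_a/p_a$ are independent exponentials with rates $p_a$. Thus $S_a$ is the largest with probability $p_a$. Moreover,
\[
\Pr(h=1)=\Pr(\varrho\le1-2t)=\sum_a\frac{p_a}{p_a+(1-p_a)/(1-2t)}\ge1-2t .
\]
By~\eqref{eq:bump}, \eqref{eq:p} and~\eqref{eq:t},
\[
\int\nu'_{w,\om}\,d\om\le\sum_ap_a(w)\nu_w^a+2t(w)\overline D(w)P_w\le(1+\eta)\nu_w+\eta P_w.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:limit}
Let $s$ be a selection on $\X$, let $\nu$ be a family with $\nu_x\le CP_x$ for all $x$, and let $\eps>0$. There is a continuous map $\xi:\X\times\Omega^\N\to H$, all of whose paths are selections, whose marginals satisfy $\Lambda_x\le(C+\frac12)P_x$. If $\nu$ is $\eps$-attached to $s$ at $x$, then $\|\xi(x,\cdot)-s(x)\|\le2\eps$.
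\end{lemma}

\begin{proof}
Put $s_0=s$, $\nu_0=\nu$ and $\eps_k=2^{-k}\eps$. Apply Lemma~\ref{lem:step} successively on $\W=\X\times\Omega^k$, with parameters $\eps_k,\eps_{k+1},\eta_k$, to pass from $(s_k,\nu_k)$ to $(s_{k+1},\nu_{k+1})$.

For $k\ge1$ we have $\|s_{k+1}-s_k\|\le\eps_k$ everywhere. Hence $s_k$ converges uniformly to a continuous map $\xi$, and $\xi(x,\cdot)\in\Phi(x)$ because $\Phi(x)$ is closed. The bound for $k=0$ holds where $\nu$ is attached, which gives the last claim.

The average of $\nu_k$ over $\Omega^k$ is at most $c_kP_x$, where $c_0=C$ and $c_{k+1}=(1+\eta_k)c_k+\eta_k$. Choose the $\eta_k$ so that $c_k\le C+\frac12$ for all $k$. For $k\geq 1$, the measure $\nu_k$ is carried by the ball of radius $\eps_k$ about $s_k$. The averages therefore converge weakly to $\Lambda_x$, and the bound passes to the limit.
\end{proof}

\subsubsection{Existence and support}\label{app:existence}

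Apply Lemma~\ref{lem:limit} with $\nu=P$ and any selection $s$. We obtain a continuous process with marginals $\Lambda^1\le\frac32P$. Then $P^1=2P-\Lambda^1$ is a family with $\frac12P\le P^1\le2P$, so its support is again $\Phi$. Repeating the argument with $P^1$ in place of $P$, and so on, gives
\[
P=\sum_{i=1}^k2^{-i}\Lambda^i+2^{-k}P^k,\qquad\text{hence}\qquad P=\sum_{i=1}^\infty2^{-i}\Lambda^i .
\]
Choosing the $i$th process with probability $2^{-i}$ yields a realization of $P$. It is jointly continuous on $\X\times\N\times\Omega^\N$, and all its paths are selections.

We turn to~\eqref{eq:support}. The space $C(\X,H)$ with the compact-open topology has a countable network \citep{M66}, so the set of selections has a countable dense subset $\{s_i\}$. For $i,k,l\in\N$ put $\eps=1/k$ and
\[
\chi(x)=\big\langle l+1-D_\eps(x,s_i(x))\big\rangle,\qquad
\nu_x=\chi(x)K_\eps(x,s_i(x))+(1-\chi(x))P_x .
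\]
Then $\nu\le(l+2)P$, and $\nu$ is $\eps$-attached to $s_i$ on the set $\{x:D_\eps(x,s_i(x))\le l\}$. Lemma~\ref{lem:limit} gives a continuous process that stays within $2/k$ of $s_i$ on this set. For fixed $i$ and $k$, the set contains any given compact set once $l$ is large.

Enumerate these processes as $\xi^j$, $j\geq1$, with marginals $\widetilde\Lambda^j\le C_jP$, and put $q_j=2^{-j-1}/C_j$. Then $P-\sum_jq_j\widetilde\Lambda^j\geq\frac12P$. After normalization this remainder is a family with support $\Phi$, so it has a realization. Use $\xi^j$ with probability $q_j$, and that realization otherwise. The resulting process realizes $P$ and satisfies~\eqref{eq:support}.

\subsubsection{Extension from a closed set}

Let $A\ne\emptyset$. By Lemma~\ref{lem:code}, we may take $\xi^A$ to be a continuous map on $A\times\Omega_0$ with $\xi^A(a,\om)\in\Phi(a)$. We construct a family $\nu$ on $\X\times\Omega_0$ such that
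\begin{equation}\label{eq:dis}
\int\nu_{x,\om}\,dQ(\om)=P_x,\qquad
\supp\nu_{x,\om}=\Phi'(x,\om):=
\begin{cases}\{\xi^A(x,\om)\},&x\in A,\\ \Phi(x),&x\notin A.\end{cases}
\end{equation}

This suffices. A selection of a pullback of $\Phi'$ on a closed set can be pasted with $\xi^A$ on the preimage of $A\times\Omega_0$, and then extended by the softness of $\Phi$. So $\Phi'$ is $n$-soft. Since $\dim(\X\times\Omega_0)\le n$, Appendix~\ref{app:existence} gives a jointly continuous realization of $\nu$. Drawing $\om$ from $Q$ turns it into a realization of $P$ that equals $\xi^A$ on $A$.

To construct $\nu$, consider the set of couplings of $Q$ and $P_x$. It is closed and convex in $\mP(\Omega_0\times H)$. These sets form a carrier: if $x'\to x$, glue a given coupling to a coupling of $P_x$ and $P_{x'}$ that concentrates near the diagonal. By (M1), there is a continuous choice of couplings $\Gamma_x$ such that $\Gamma_a$ is the law of $(\om,\xi^A(a,\om))$ for $a\in A$. For a nonempty clopen $C\subset\Omega_0$, let $\Gamma_x^C$ be the conditional law of the second coordinate given $\om\in C$. It is continuous in $x$ and carried by $\Phi(x)$.

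We work on each compact summand of $\Omega_0$ separately. Let $\mathcal C_0$ be its trivial partition. For $k\ge1$, let $\mathcal C_k$ be a finite partition into nonempty clopen sets of diameter less than $1/k$. Write $C_k(\om)$ for the cell containing $\om$. With $d_{BL}$ the bounded Lipschitz metric, let $O_k$ be the set of $x$ for which some $a\in A$ satisfies
\[
d_\X(x,a)<1/k,\qquad \max_{C\in\mathcal C_k}d_{BL}(\Gamma_x^C,\Gamma_a^C)<1/k .
\]
This is an open neighborhood of $A$. Choose a continuous $u_k:\X\to[0,1]$ that equals one near $A$ and zero outside $O_k$. The functions $\chi_k=u_1\cdots u_k(1-u_{k+1})$, $k\geq0$, form a locally finite partition of unity on $\X\setminus A$. Put
\[
\nu^0_{x,\om}=\sum_{k\ge0}\chi_k(x)\,\Gamma_x^{C_k(\om)}\quad(x\notin A),\qquad
\nu^0_{a,\om}=\delta_{\xi^A(a,\om)}\quad(a\in A).
\]
Averaging over each partition and then over the summands gives $\int\nu^0_{x,\om}\,dQ(\om)=P_x$.

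Only continuity at points $(a_0,\om_0)$ with $a_0\in A$ needs proof. Let $(x,\om)\to(a_0,\om_0)$ with $x\notin A$. The least $k$ with $\chi_k(x)>0$ tends to infinity. For every $k\geq1$ with $\chi_k(x)>0$ we have $x\in O_k$. Hence $\Gamma_x^{C_k(\om)}$ is within $1/k$ of the conditional law of $\xi^A(a,\cdot)$ on $C_k(\om)$, for some $a$ within $1/k$ of $x$. By joint continuity of $\xi^A$, these laws tend to $\delta_{\xi^A(a_0,\om_0)}$, uniformly over such $k$.

Finally, put $b(x)=\langle\dist(x,A)\rangle$. Then $\nu_{x,\om}=(1-b(x))\nu^0_{x,\om}+b(x)P_x$ satisfies~\eqref{eq:dis}.

\subsubsection{The remaining implications}

Assume Assertion~2, and let $s$ be a selection of $\Phi\circ g$ on a closed set $A\subset\Z$. By Lemma~\ref{lem:family}, there are a family $P^0$ with support $\Phi\circ g$ and a family $P^1$, carried by $\Phi\circ g$, with $P^1_a=\delta_{s(a)}$ on $A$. Assertion~2 with the empty set gives a realization $\xi^0$ of $P^0$. The equal mixture of $s$ and $\xi^0|_A$ realizes $P=\frac12(P^0+P^1)$ on $A$. Extend it to a realization of $P$ on $\Z$, in the version of Lemma~\ref{lem:code}. Every path is a selection, and with probability at least $\frac12$ it agrees with $s$ on $A$. So $\Phi$ is $n$-soft.

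For finite $n$, (M2) says that $(\mathrm T_n)$ implies $n$-softness. The converse is standard. For the first part of $(\mathrm T_n)$, take $\Z$ to be a ball of dimension $k+1\le n$ and $g$ constant. If the second part fails, there are spheres in $\Phi(x_j)$ that converge to $\th_0$, with $x_j\to x_0$, and that cannot be contracted in $\Phi(x_j)\cap U$. Let $\Z$ be the one-point compactification of a sequence of disjoint $(k+1)$-balls. Put $g=x_j$ on the $j$th ball and $g(\infty)=x_0$. The spheres and $\th_0$ define a selection on a closed set. An extension of it maps all but finitely many balls into $U$, which is a contradiction.\qed

\subsection{The criteria for existence}\label{app:exist}

\begin{lemma}\label{lem:open}
Let $\Phi$ and $\Phi'$ be carriers on $\X$ with graphs $E$ and $E'$. Suppose that $\Phi'$ is $\infty$-soft, and that $F:E'\to E$ is a continuous open surjection that preserves the first coordinate. Then every family $P$ with support $\Phi$ has a realization.
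\end{lemma}

\begin{proof}
Since $F$ is open, $e\mapsto F^{-1}(e)$ is a carrier on $E$. By Lemma~\ref{lem:family} it is the support of a family $\kappa$. Put $P'_x=\int\kappa_{(x,\th)}\,dP_x(\th)$, regarded as a measure on $\Phi'(x)$. This is a family, and $F$ maps it to $P$.

Let $O\subset E'$ be an open set containing a point $e'$ over $x$. Then $\kappa_e(O)>0$ for all $e$ near $F(e')$. As $P_x$ has support $\Phi(x)$, it follows that $P'_x(O)>0$. So $P'$ has support $\Phi'$. By Theorem~\ref{thm:main} it has a realization whose paths are selections, and the image of that realization under $F$ realizes $P$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:one}}

Sufficiency is contained in Theorem~\ref{thm:main}. For necessity, let $P^0$ be a family with support $\Phi$. We use realizations in the version of Lemma~\ref{lem:code}.

Given $\th,\th'\in\Phi(x)$, realize $\frac13P^0_x+\frac23((1-z)\delta_\th+z\delta_{\th'})$ on $z\in[0,1]$. With probability at least $\frac13$, the path joins $\th$ to $\th'$ within $\Phi(x)$.

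Suppose that the second part of $(\mathrm T_1)$ fails. Then there are $x_k\to x_0$, points $\th_k,\th_k'\in\Phi(x_k)$ tending to $\th_0\in\Phi(x_0)$, and a neighborhood $U$ of $\th_0$, such that no path in $\Phi(x_k)\cap U$ joins $\th_k$ to $\th'_k$. Let $I_k=[\frac1{2k+1},\frac1{2k}]$ and $\Z=\{0\}\cup\bigcup_kI_k$. Put $g=x_k$ on $I_k$ and $g(0)=x_0$. Let $\Lambda_z$ pass linearly from $\delta_{\th_k}$ to $\delta_{\th_k'}$ on $I_k$, and let $\Lambda_0=\delta_{\th_0}$.

A realization of $\frac13P^0_{g(z)}+\frac23\Lambda_z$ takes the values $\th_k$ and $\th'_k$ at the ends of $I_k$ with probability at least $\frac13$. Some path therefore does so for infinitely many $k$. By continuity at zero, it maps $I_k$ into $U$ for all large $k$. This is a contradiction.\qed

\subsubsection{Proof of Theorem~\ref{thm:common}}

Assertion~2 implies Assertion~3. Under Assertion~3, the preceding argument applies with $\Phi\equiv\Th$ and $P^0$ constant, since $\Lambda$ extends to $[0,1]$ by linear interpolation across the gaps. It yields $(\mathrm T_1)$, and hence Assertion~1.

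Assume Assertion~1. We construct a continuous open surjection $\pi:T\to\Th$ from a separable complete real tree. Such a tree is hyperconvex \citep{Kirk}, hence an absolute retract, so the constant carrier $T$ is $\infty$-soft. Lemma~\ref{lem:open} with $F=\mathrm{id}\times\pi$ then gives Assertion~2. Related coverings of length spaces by real trees appear in \citep{BP}.

Let $d$ be a complete metric on $\Th$. By the Mazurkiewicz--Moore--Menger theorem, $\Th$ is path connected and locally path connected \citep[\S50]{Kuratowski}. Hence the infimum $d^*(\th,\th')$ of the diameters of paths from $\th$ to $\th'$ is a metric inducing the same topology. For $\th\neq\th'$, choose a path $\gamma_{\th\th'}:[0,\ell]\to\Th$ from $\th$ to $\th'$ such that
\begin{equation}\label{eq:path}
\ell\in\mathbb Q,\qquad\ell\le5d^*(\th,\th'),\qquad d(\th,\gamma_{\th\th'}(t))\le t\quad\text{for all }t.
\end{equation}
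To do so, take $\ell\geq4d^*(\th,\th')$, wait at $\th$ until time $\ell/2$, and then follow a path of diameter below $2d^*(\th,\th')$. Choose a countable dense set $D\subset\Th$ that contains $\gamma_{\th\th'}(t)$ for all distinct $\th,\th'\in D$ and rational $t$. It is obtained by enlarging a dense set countably many times.

Start with a root, which $\pi$ maps to a point of $D$. We call the root a vertex. At each vertex $v$, and for each $\th'\in D\setminus\{\pi(v)\}$, attach a segment $[0,\ell]$ by its left end, and define $\pi=\gamma_{\pi(v)\th'}$ on it. The positive rational points of the segment are new vertices. Iterating gives a real tree $T_0$ made of countably many segments. Let $T$ be its completion.

Exhaust $T_0$ by increasing connected finite unions $F_k$ of segments containing the root. Let $\rho_k:T\to F_k$ be the nearest point map, which is $1$-Lipschitz. For $u\in T_0$, the route from $\rho_ku$ to $u$ consists of initial pieces of successive segments. So~\eqref{eq:path} gives $d(\pi(u),\pi(\rho_ku))\le\dist(u,F_k)$. It follows that, for $u\in T$ and $l\ge k$,
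\[
d\big(\pi(\rho_lu),\pi(\rho_ku)\big)\le\dist(u,F_k).
\]
The right side is continuous in $u$ and decreases to zero. Thus the continuous maps $\pi\circ\rho_k$ converge to a continuous extension of $\pi$ to $T$.

Let $v$ be a vertex and suppose that $d^*(\pi(v),\th)<r$. Choose $\th_0=\pi(v)$ and $\th_i\in D$ with $\th_i\to\th$ and $\sum_id^*(\th_i,\th_{i+1})<r$. Following the corresponding segments from $v$ leads to a point of $T$ within $5r$ of $v$ whose image is $\th$. Hence $\pi$ is onto. Since the vertices are dense and $\pi$ is continuous, it is also open.\qed

\subsubsection{Proof of Theorem~\ref{thm:bundle}}

Necessity follows from Lemma~\ref{lem:code}. Conversely, put $\Phi$ in closed form and let $s$ be a selection. Apply local softness with $\Z=\X\times H$ and $A=E$. We obtain a continuous map $r$ on a neighborhood of $E$ with $r(x,v)\in\Phi(x)$, and $r(x,\th)=\th$ on $E$. In particular, each $\Phi(x)$ is a neighborhood retract of $H$. It is thus locally path connected and, being connected, path connected. Define
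\[
\Phi'(x)=\{\gamma\in C([0,1],H):\gamma(0)=s(x),\ \gamma([0,1])\subset\Phi(x)\},\qquad F(x,\gamma)=(x,\gamma(1)).
\]
Then $F$ is continuous and onto $E$.

To see that $F$ is open, fix $\gamma\in\Phi'(x_0)$. For $(x,\th)\in E$ near $(x_0,\gamma(1))$, the path
\[
t\mapsto r\big(x,\ \gamma(t)+(1-t)(s(x)-s(x_0))+t(\th-\gamma(1))\big)
\]
belongs to $\Phi'(x)$, ends at $\th$, and is uniformly close to $\gamma$.

A selection of $\Phi'\circ g$ on a closed set $A\subset\Z$, together with $s\circ g$, defines a selection of $\Phi$ over $(A\times[0,1])\cup(\Z\times\{0\})$. Extend it to a selection $f$ on an open neighborhood $O$ in $\Z\times[0,1]$. Choose a continuous $u:\Z\to[0,1]$ that equals one on $A$ and vanishes outside the open set $\{z:\{z\}\times[0,1]\subset O\}$. Then $z\mapsto f(z,u(z)\,\cdot)$ is the required extension. Taking $A$ to be a point of $\Z=\X$ shows that $\Phi'$ is a carrier. So $\Phi'$ is $\infty$-soft, and Lemma~\ref{lem:open} applies.\qed

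\subsection{Dependent Dirichlet processes}\label{app:ddp}

\subsubsection{Proof of Theorem~\ref{thm:ddp}}

Let $\Pi_x=\DP(\alpha_xG^0_x)$, a probability measure on $\mP(\Th)$. If $x_k\to x$, couple the atoms in the stick-breaking series by Skorokhod's theorem, and use the sticks $1-U_i^{1/\alpha_{x_k}}$. Each weight and each atom converges almost surely, and the limiting weights sum to one. So the random measures converge weakly almost surely, and $\Pi$ is a family.

Its support is $\{P:\supp P\subset\supp G_x^0\}$ \citep[Chapter 4]{GV}. This is a closed convex subset of the separable Banach space containing $\mP(\Th)$. All the claims now follow from the first case of Corollary~\ref{cor:michael}.\qed

\subsubsection{Proof of Theorem~\ref{thm:noseries}}

Let $B_x$ be the set of sequences with limiting frequency $(1+x)/3$. Since $\mathbb E\,G_x(B_x)=G_x^0(B_x)=1$, almost surely $G_x(B_x)=1$ for all rational $x$. Fix a continuous path with this property. For a cylinder $C$ and a rational $q>0$, put
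\[
J_{C,q}=\{x:G_x(C)\le\tfrac32q\ \text{ and }\ G_x(\{\th\})\ge q\text{ for some }\th\in C\}.
\]
The set $C$ is compact and open, and $(x,\th)\mapsto G_x(\{\th\})$ is upper semicontinuous. So $J_{C,q}$ is closed. On it, the atom $\th(x)$ in the definition is unique. The map $x\mapsto\th(x)$ has a closed graph and takes values in a compact set, so it is continuous.

If $J_{C,q}$ contained an interval, $\th(x)$ would be constant there, because $\Th$ is totally disconnected. One point would then belong to $B_x$ for two different rationals $x$, which is impossible. Thus each $J_{C,q}$ is nowhere dense. Every $x$ at which $G_x$ has an atom lies in one of these countably many sets, as we see by taking $q$ close to the mass of the atom and $C$ small. Baire's theorem completes the proof.\qed

\end{document}
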